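# WHEN IS ABSOLUTELY EXPEDIENT LEARNING POSSIBLE?

Claude

*Autonomous unpublished manuscript*

A learning rule is absolutely expedient if it raises expected payoffs from each period to the next in every environment that the decision maker regards as possible. This paper determines which combinations of prior information and feedback allow such a rule to find the best strategy. There are finitely many strategies, feedback is arbitrary, and the class of environments is σ-compact. Absolutely expedient learning of the optimum is possible from every completely mixed initial state if and only if the class admits no confounding Bayesian belief of a certain kind. For convex classes with finitely many signals, this holds as soon as the best strategy is identified. The same is true for compact classes if one strategy is strictly dominated and each period brings two independent observations. Neither of these two conditions can be dropped. If, in addition, there are finitely many signals, signals do not depend on the strategy played, and payoffs have smoothness $s\le 2$ in the signal distribution, then the best rate of learning that can be guaranteed has exponent $s/4$.

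KEYWORDS: Learning, absolute expediency, confounding beliefs, partial monitoring, dominated strategies.

## 1. INTRODUCTION

MANY DECISIONS ARE REVISED again and again by people who never see the payoffs that these decisions produce. A government sees opinion surveys, but not welfare. A regulator sees inspection reports, but not the harm that was avoided. To learn from such feedback, the decision maker has to combine it with what he already knows about the link between feedback and payoffs.

Börgers, Morales, and Sarin (2004) studied a standard for learning that needs no prior probabilities. A rule is *absolutely expedient* if tomorrow's expected payoff exceeds today's, whichever environment is the true one. They considered one specification of prior and feedback information: the decision maker knows only bounds on payoffs, and he observes his own payoff. They showed that he must then use a modified version of Cross' (1973) rule.

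How far does this approach reach? The question of this paper is which information a decision maker needs if he is to improve in every period and to end up with the best strategy. Prior information is described by a class of environments. An environment specifies, for each of finitely many strategies, an expected payoff and a distribution of signals. The class is assumed only to be a countable union of compact sets. We call it *learnable* if, from every completely mixed initial state, some absolutely expedient rule converges to optimal behavior in all its environments.

The data must, of course, identify a best strategy. This is not enough. We give a simple problem that a statistician would solve without difficulty, but in which every rule that never lowers expected payoffs learns nothing at all.

The main result, Theorem 2, finds the exact obstacle. Although the decision maker has no beliefs, the obstacle is a Bayesian belief. Roughly, it is a prior under which no single observation changes the ranking of mixed strategies, under which observations change the stakes in proportion to the likelihood of the true environment, and whose preferred strategy is wrong. A class is learnable if and only if no such belief exists, either exactly or as a limit. For all classes, learnable or not, Theorem 1 expresses the highest attainable long-run payoff in terms of such beliefs.

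The criterion has two main consequences. First, suppose that there are finitely many signals, and that prior information is coarse in the sense that mixtures of possible environments are possible. Then identification implies learnability (Theorem 3).

Second, every compact class in which the best strategy is identified is learnable if the decision maker has a strictly dominated strategy and receives two independent observations per period (Theorem 4). Without the dominated strategy, no number of observations per period need suffice. Thus an option that he would never want to use can be what enables him to learn. For finite classes, the relevant conditions on signals are those that Crémer and McLean (1988) found for the extraction of surplus in auctions.

Learning of this kind can be slow. Theorem 5 considers the setting of Theorem 4 with finitely many signals that do not depend on the strategy played. If payoffs are Lipschitz in the signal distribution, an unconstrained decision maker has a loss of order $t^{-1/2}$ in period $t$. An absolutely expedient one can guarantee the exponent $1/4$, and in general no more. If payoffs have a Lipschitz derivative, he regains the exponent $1/2$.

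Section 2 presents the model, and Section 3 defines absolute expediency and learnability. Section 4 contains the characterization. Section 5 treats convex classes, and Section 6 dominated strategies. Section 7 is about the speed of learning. Section 8 discusses related literature. The longer proofs are in the Appendix.

## 2. MODEL

In each period $t=1,2,\dots$ a decision maker chooses a strategy from $S=\{1,\dots,n\}$, where $n\ge2$. He then observes a signal in a standard Borel space $Y$. The signal need not reveal his payoff.

We write $\Delta$ for the set of mixed strategies, $e_i$ for the $i$th unit vector, and $\|\cdot\|$ for the maximum norm. A mixed strategy $\sigma$ is *interior* if its smallest coordinate, $\min\sigma$, is positive.

DEFINITION 1: An *environment* $\theta$ consists of a vector $\pi_\theta\in\mathbb R^n$ of expected payoffs and, for each strategy $i$, a probability distribution $P_{\theta i}$ on $Y$.

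The environment is the same in all periods. Whenever $i$ is played, the signal is drawn from $P_{\theta i}$, independently of the past. A strategy is *best* for a vector $w\in\mathbb R^n$ if it maximizes $w_i$, and it is best in $\theta$ if it is best for $\pi_\theta$. An environment is *trivial* if all strategies are best in it. The *loss* of $\sigma\in\Delta$ is
$$\ell_\theta(\sigma)=\max_i\pi_{\theta i}-\pi_\theta\cdot\sigma .$$

The decision maker knows only that the environment belongs to a class $\Theta$. We measure the distance between payoff vectors by $\|\cdot\|$, and that between signal distributions by total variation. The following assumption is maintained throughout.

ASSUMPTION 1: *The class $\Theta$ is a countable union of compact sets.*

This covers all countable classes, and all classes that are continuously parametrized by an open or closed subset of a Euclidean space. It implies that $\Theta$ is separable. Hence all $P_{\theta i}$ have densities $p_\theta(i,y)$ with respect to one σ-finite measure $\lambda$. If $Y$ is finite, we take counting measure.

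DEFINITION 2: A *learning rule* with initial state $\sigma$ is a sequence of measurable maps $\sigma_t:(S\times Y)^{t-1}\to\Delta$ with $\sigma_1=\sigma$.

The strategy played in period $t$ is drawn from $\sigma_t$, which we call the *state*. A rule may depend on $\Theta$ and may use the whole history.

## 3. ABSOLUTE EXPEDIENCY AND LEARNABILITY

DEFINITION 3: A learning rule is *weakly absolutely expedient* if, for every period $t$, every history $h$, and every $\theta\in\Theta$,
$$\sum_i\sigma_{t,i}(h)\int\pi_\theta\cdot\sigma_{t+1}(h,i,y)\,dP_{\theta i}(y)\ \ge\ \pi_\theta\cdot\sigma_t(h).$$
It is *absolutely expedient* if, in addition, the inequality is strict whenever $\theta$ is not trivial.

This is the requirement of Börgers, Morales, and Sarin, imposed after every history. Under either version, $\ell_\theta(\sigma_t)$ is a bounded nonnegative supermartingale in environment $\theta$. Our negative results hold for the weak version, and the rules that we construct for Theorems 2 to 5 satisfy the strict one.

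DEFINITION 4: The class $\Theta$ is *learnable* if, for every interior initial state, there is an absolutely expedient rule such that $\ell_\theta(\sigma_t)\to0$ almost surely in every $\theta\in\Theta$. It is *identified* if, for every $\theta\in\Theta$, some strategy is best in all environments of $\Theta$ that have the same signal distributions as $\theta$.

REMARK 1: If any rule, expedient or not, drives the loss to zero in all environments, then $\Theta$ is identified. Indeed, environments with the same signal distributions generate the same sequence $E_\theta\sigma_t$. A limit point of this sequence has zero loss in all of them, and so has every strategy in its support.

The following example shows that an identified class need not be learnable.

EXAMPLE 1: A reform affects two groups. Its effects on them are $x$ and $z$, where $(x,z)\in[-\frac14,\frac14]^2$. The decision maker cares about the group that fares worse. Adopting the reform (strategy 1) pays $\min\{x,z\}$, and rejecting it (strategy 2) pays 0. An observation consists of a group, drawn with equal probabilities, and of a report. The report is favorable with probability $\frac12+x$ for the first group and $\frac12+z$ for the second. Each period's signal consists of $k$ independent observations, whichever strategy is played.

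The data reveal $(x,z)$ in the long run. Now take any weakly absolutely expedient rule and any $t$, and put $f(x,z)=E_{(x,z)}\sigma_{t,1}-\sigma_{1,1}$. Then $f$ is a polynomial, and $f(x,z)\min\{x,z\}\ge0$.

Suppose that $f\ne0$, and let $f_0$ be its nonzero homogeneous part of lowest degree. Then $f_0\ge0$ on the positive quadrant and $f_0\le0$ on the other three. If its degree is even, then $f_0(-x,-z)=f_0(x,z)$, so $f_0$ vanishes on the positive quadrant. If its degree is odd, it vanishes on the two quadrants where $xz<0$. Both are impossible. So $f=0$. Whatever $k$ is, the expected probability of adoption stays at its initial value forever, in every environment.

## 4. CONFOUNDING

Let $H=\{w\in\mathbb R^n:\sum_iw_i=0\}$. For $v\in\mathbb R^n$, let $\bar v\in H$ be obtained by subtracting the same constant from all coordinates.

A *belief* is a function $q:\Theta\to[0,\infty)$ with finite support. It is convenient not to normalize its total mass. Define
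$$B_q(i,y)=\sum_{\theta'}q(\theta')\,p_{\theta'}(i,y)\,\bar\pi_{\theta'} .$$
Up to scale and an additive constant, this is the vector of posterior expected payoffs of a Bayesian who has prior $q$, plays $i$, and sees $y$. The functions $B_q$ form a convex cone in the space $L^1$ of integrable functions from $S\times Y$ to $H$.

DEFINITION 5: A vector $w\in H$ is *entrenched at* $\theta$ if the function $(i,y)\mapsto p_\theta(i,y)\,w$ lies in the closure of this cone. The set of such vectors is $W_\theta$. The environment $\theta$ is *confounded* if there is a $w\in W_\theta$ such that no strategy is best for both $w$ and $\pi_\theta$.

If $\Theta$ is finite, the cone is closed, and the requirement is that $B_q=p_\theta w$ for some $q$. A Bayesian with this prior ranks mixed strategies according to $w$. After any one observation, her expected payoffs are a nonnegative multiple of $w$, and the multiple is proportional to the likelihood ratio of $\theta$ against her own forecast. Her beliefs may move a great deal, but none of her preferences is reversed.

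REMARK 2: Let $n=2$ and let $\Theta$ be finite. Then $\theta$ is confounded if and only if it is nontrivial and $B_q=-c\,p_\theta\bar\pi_\theta$ for some $q$ and some $c>0$. Adding mass $c$ at $\theta$ turns this into $B_q=0$. So some environment is confounded if and only if there is a prior, not concentrated on trivial environments, that leaves a Bayesian indifferent between the two strategies after almost every observation.

To connect beliefs with learning rules, call a bounded measurable function $D:S\times Y\to H$ an *adjustment*. Its *drift* in $\theta$ is
$$m_\theta(D)=\sum_i\int D(i,y)\,dP_{\theta i}(y).$$
The adjustment is *safe* if $\pi_\theta\cdot m_\theta(D)\ge0$ for all $\theta\in\Theta$. At any history $h$, a weakly absolutely expedient rule defines the safe adjustment
$$D(i,y)=\sigma_{t,i}(h)\,\big(\sigma_{t+1}(h,i,y)-\sigma_t(h)\big),\tag{1}$$
whose drift is the expected change of the state.

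LEMMA 1: *A vector $w\in H$ is entrenched at $\theta$ if and only if $w\cdot m_\theta(D)\ge0$ for every safe adjustment $D$.*

PROOF: Adjustments represent the continuous linear functionals on $L^1$, through $\langle D,B\rangle=\sum_i\int D\cdot B\,d\lambda$. We have $\langle D,B_q\rangle=\sum_{\theta'}q(\theta')\,\pi_{\theta'}\cdot m_{\theta'}(D)$. So $D$ is safe exactly if it is nonnegative on the cone of the $B_q$. By the separation theorem, $p_\theta w$ is in the closure of this cone exactly if every such $D$ is nonnegative on it. Finally, $\langle D,p_\theta w\rangle=w\cdot m_\theta(D)$. *Q.E.D.*

Thus a rule that is designed to improve in every environment must, in environment $\theta$, also improve according to every $w\in W_\theta$. The next result says that these are the only limits on what it can achieve.

THEOREM 1: *Let $\sigma$ be interior and let $\theta\in\Theta$. The supremum of $\lim_tE_\theta[\pi_\theta\cdot\sigma_t]$ over all weakly absolutely expedient rules with initial state $\sigma$ equals*
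$$V(\sigma,\theta)=\inf_{w\in W_\theta}\Big[\max_i(\pi_{\theta i}+w_i)-w\cdot\sigma\Big].$$

PROOF: Take such a rule and $w\in W_\theta$. By (1) and Lemma 1, $E_\theta[w\cdot\sigma_t]\ge w\cdot\sigma$. Hence
$$E_\theta[\pi_\theta\cdot\sigma_t]\le E_\theta[(\pi_\theta+w)\cdot\sigma_t]-w\cdot\sigma\le\max_i(\pi_{\theta i}+w_i)-w\cdot\sigma .$$
So no rule attains more than $V(\sigma,\theta)$.

For the converse, let $C_\theta\subset H$ be the convex cone of drifts in $\theta$ of safe adjustments. By Lemma 1, its closure consists of the $c\in H$ such that $w\cdot c\ge0$ for all $w\in W_\theta$. Since $\Delta$ is compact, the minimax theorem gives
$$V(\sigma,\theta)=\max_{\tau\in\Delta}\inf_{w\in W_\theta}\big[\pi_\theta\cdot\tau+w\cdot(\tau-\sigma)\big]=\max\{\pi_\theta\cdot\tau:\ \tau\in\Delta,\ \tau-\sigma\in\operatorname{cl}C_\theta\}.$$
Take a maximizer $\tau$, multiply $\tau-\sigma$ by a factor slightly below 1, and approximate the result by an element of $C_\theta$. This shows that for every $\varepsilon>0$ there is a safe adjustment $D$ such that
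$$\sigma+m_\theta(D)\text{ is interior}\quad\text{and}\quad\pi_\theta\cdot(\sigma+m_\theta(D))>V(\sigma,\theta)-\varepsilon.\tag{2}$$
Lemma 3 in the Appendix shows that a weakly absolutely expedient rule, by applying $D$ in many small steps, arrives arbitrarily close to $\sigma+m_\theta(D)$ with probability arbitrarily close to 1. It can then stop moving. *Q.E.D.*

The rule in this proof is tailored to one environment and one level of accuracy. The main result shows that, if no environment is confounded, a single rule reaches the optimum in all environments.

THEOREM 2: *The class $\Theta$ is learnable if and only if no environment in $\Theta$ is confounded. If $\theta$ is confounded, then there are an interior initial state and an $\varepsilon>0$ such that every weakly absolutely expedient rule with this initial state has expected loss at least $\varepsilon$ in $\theta$ in every period.*

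PROOF: Let $\theta$ be confounded by $w$. Then $\max_i(\pi_{\theta i}+w_i)<\max_i\pi_{\theta i}+\max_iw_i$. If $\sigma$ puts almost all probability on a strategy that is best for $w$, it follows that $V(\sigma,\theta)<\max_i\pi_{\theta i}$. The upper bound in the proof of Theorem 1 now gives the second assertion, and hence necessity.

If $\theta$ is not confounded, then $\max_i(\pi_{\theta i}+w_i)=\max_i\pi_{\theta i}+\max_iw_i$ for every $w\in W_\theta$. Since $0\in W_\theta$, we obtain
$$V(\sigma,\theta)=\max_i\pi_{\theta i}\quad\text{for all interior }\sigma.\tag{3}$$
The construction of a single absolutely expedient rule from (2) and (3) is in the Appendix. *Q.E.D.*

## 5. CONVEX CLASSES

Say that strategies $a$ and $b$ are *comparable* if there is a bounded measurable function $X:S\times Y\to\mathbb R$ such that
$$\sum_i\int X(i,y)\,dP_{\theta i}(y)=\pi_{\theta a}-\pi_{\theta b}\quad\text{for all }\theta\in\Theta.$$
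This is an equivalence relation. If $a$ and $b$ are comparable, the adjustment $X\,(e_a-e_b)$ is safe, because its drift raises payoffs by $(\pi_{\theta a}-\pi_{\theta b})^2$. This is the principle behind Cross' rule. By Lemma 1, for comparable strategies and $w\in W_\theta$,
$$\pi_{\theta a}>\pi_{\theta b}\quad\Longrightarrow\quad w_a\ge w_b.\tag{4}$$

REMARK 3: If payoffs are bounded and the decision maker observes his own payoff, all strategies are comparable. By (4), a strategy that maximizes $w$ among those that are best in $\theta$ is also best for $w$. So confounding cannot arise with the feedback studied by Börgers, Morales, and Sarin.

Call $\Theta$ *convex* if it is closed under mixing, where payoff vectors and signal distributions are mixed with the same weights. An example is a partial monitoring problem. There, the strategy and a hidden outcome determine the payoff and the signal, and the distribution of the outcome is unrestricted.

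THEOREM 3: *Let $Y$ be finite and let $\Theta$ be convex. Then $\Theta$ is learnable if and only if it is identified.*

PROOF: Necessity is Remark 1. Suppose that $\Theta$ is identified. Let $K$ be the convex set of payoff vectors, and let $K^\circ$ be its relative interior. Let $R$ be the set of strategies that are best for some vector in $K^\circ$. Since $K^\circ$ is dense in $K$, every environment has a best strategy in $R$.

*Step 1: If $a$ and $b$ are both best for some $\pi^\circ\in K^\circ$, they are comparable.* Suppose that two environments $\theta',\theta''$ have the same signal distributions but different values of $\pi_a-\pi_b$. Denote their payoff vectors by $\pi',\pi''$. Because $\pi^\circ\in K^\circ$, for small $\varepsilon>0$ there is an environment $\tilde\theta$ with
$$(1-\varepsilon)\pi_{\tilde\theta}+\varepsilon(\pi'+\pi'')/2=\pi^\circ .$$
Mix $\tilde\theta$ with $\theta'$, and with $\theta''$, giving $\tilde\theta$ the weight $1-\varepsilon$. The two mixtures have the same signal distributions, and their payoff vectors average to $\pi^\circ$. In one of them $a$ pays more than $b$, and in the other it pays less. So the average of their maximal payoffs exceeds $\pi^\circ_a=\max_i\pi^\circ_i$. They therefore have no common best strategy, which contradicts identification.

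It follows that $\pi_{\theta a}-\pi_{\theta b}$ is a function of $p_\theta$. This function preserves mixtures, so it extends to an affine function on $\mathbb R^{S\times Y}$. Since $\sum_yp_\theta(1,y)=1$, we may take it to be linear. Its coefficients are the required $X$.

*Step 2: All strategies in $R$ are comparable.* The sets $\{\pi\in K^\circ: a\text{ is best for }\pi\}$, $a\in R$, are nonempty and relatively closed, and they cover the connected set $K^\circ$. So any two of them are linked by a chain of intersecting sets, and Step 1 applies along the chain.

*Step 3: No environment is confounded.* Fix $\theta$ and $w\in W_\theta$. Let $a$ maximize $w$ among the strategies in $R$ that are best in $\theta$. By (4), $a$ maximizes $w$ on $R$.

Now take $b\notin R$. The convex set $\{(\pi_b-\pi_c)_{c\in R}:\pi\in K\}$ contains no strictly positive vector. By separation, there is a mixed strategy $\nu$ on $R$ with $\pi\cdot\nu\ge\pi_b$ for all $\pi\in K$. The constant adjustment $\nu-e_b$ is then safe, and Lemma 1 gives $w_b\le w\cdot\nu\le w_a$. So $a$ is best for $w$, and Theorem 2 applies. *Q.E.D.*

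## 6. DOMINATED STRATEGIES

We turn to classes that need not be convex. Strategy $n$ is *strictly dominated* if there is a mixed strategy $\nu$ such that
$$g(\theta)=\pi_\theta\cdot(\nu-e_n)>0\quad\text{for all }\theta\in\Theta .$$
We say that there are *two observations per period* if $Y=Y_0\times Y_0$ and every signal distribution has the form $P_{\theta i}=Q_{\theta i}\otimes Q_{\theta i}$.

THEOREM 4: *Let $\Theta$ be compact. Suppose that some strategy is strictly dominated and that there are two observations per period. Then $\Theta$ is learnable if and only if it is identified.*

The probability of the dominated strategy serves as a bond. A decision maker who has come to believe in $\theta$ moves in the direction that $\theta$ recommends. In case he is wrong, he also reduces the probability of the dominated strategy, in proportion to an unbiased estimate of the squared distance between the true signal distribution and that of $\theta$. Two observations suffice for such an estimate. If he is wrong, the reduction makes up for the mistake. If he is right, it is zero in expectation, so that even a tiny bond is enough.

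The formal proof uses the following lemma.

LEMMA 2: *Let $\Theta$ be compact and identified, and let some strategy be strictly dominated. Suppose that, for every $\theta$, any probability measure $\mu$ on $\Theta$ with $\int P_{\theta' i}\,d\mu(\theta')=P_{\theta i}$ for all $i$ is concentrated on environments with the same signal distributions as $\theta$. Then $\Theta$ is learnable.*

PROOF: Let $w\in W_\theta$, and take beliefs $q_l$ with $B_{q_l}\to p_\theta w$. Integrating over $y$ and multiplying by $\nu-e_n$ shows that $\sum_{\theta'}q_l(\theta')g(\theta')$ converges. By compactness, $g$ is bounded away from zero. So the masses of the $q_l$ are bounded, and a subsequence converges weakly to a finite measure $q$. For every $i$ and every measurable $A\subset Y$,
$$\int P_{\theta' i}(A)\,\bar\pi_{\theta'}\,dq(\theta')=P_{\theta i}(A)\,w .\tag{5}$$
In particular, $w=\int\bar\pi_{\theta'}\,dq$.

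If $q=0$, then $w=0$ and all strategies are best for $w$. Otherwise, multiply (5) by $\nu-e_n$. This shows that the probability measure proportional to $g\,dq$ satisfies the condition on $\mu$. So $q$ is concentrated on environments with the same signal distributions as $\theta$. Their common best strategy is best for both $w$ and $\pi_\theta$. Hence $\theta$ is not confounded, and Theorem 2 applies. *Q.E.D.*

PROOF OF THEOREM 4: Necessity is Remark 1. For sufficiency, let $\mu$ satisfy $\int P_{\theta' i}\,d\mu=P_{\theta i}$ for all $i$. Evaluate this equation on the sets $A\times Y_0$ and $A\times A$. It follows that, under $\mu$, the variable $Q_{\theta' i}(A)$ has mean $Q_{\theta i}(A)$ and variance zero. Letting $A$ range over a countable generating algebra gives $Q_{\theta' i}=Q_{\theta i}$ for $\mu$-almost all $\theta'$. Lemma 2 applies. *Q.E.D.*

EXAMPLE 2: Add to Example 1 a third strategy that always pays $-2$ and yields the same signal as the other two. If $k=2$, the class is now learnable by Theorem 4. Without the third strategy it was not learnable for any $k$.

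The second observation is needed too. Let $k=1$ and $0<r\le\frac1{12}$. The environments $(3r,-r)$ and $(-r,3r)$ both have the payoff vector $v=(-r,0,-2)$, and their signal distributions average to that of $(r,r)$. So $\bar v$ is entrenched at $(r,r)$. Only strategy 2 is best for $\bar v$, and only strategy 1 is best in $(r,r)$. This environment is therefore confounded.

For finite classes, the contribution of a dominated strategy can be described exactly.

PROPOSITION 1: *Fix finitely many signal structures $p_1,\dots,p_m$, and consider the classes obtained by assigning a payoff vector to each of them.*

*(i) All these classes are learnable if and only if $p_1,\dots,p_m$ are linearly independent.*

*(ii) Let $n\ge3$. All those that have a strictly dominated strategy are learnable if and only if no $p_l$ is a convex combination of the others.*

PROOF: (i) Under independence, $B_q=p_lw$ implies $w=q(l)\bar\pi_l$, so no environment is confounded. Otherwise, let $\sum_l\alpha_lp_l=0$ with, say, $\alpha_1>0$. Assign the payoffs $\pi_l=\operatorname{sign}(\alpha_l)e_1$. Let $q(1)=0$ and $q(l)=|\alpha_l|$ for $l>1$. Then $B_q=-\alpha_1p_1\bar e_1$, so the first environment is confounded.

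(ii) Sufficiency is Lemma 2. Conversely, let $p_1=\sum_{l>1}q(l)p_l$ for a probability vector $q$. Assign $\pi_1=e_1-e_n$, and $\pi_l=e_2-e_n$ for $l>1$. Strategy $n$ is strictly dominated, and $B_q=p_1(e_2-e_n)$. So the first environment is confounded. *Q.E.D.*

## 7. THE SPEED OF LEARNING

The proof of Theorem 2 uses compactness and gives no rate. In this section we find the best exponent for the following problems.

Let $Y_0$ be finite. Environments are indexed by the probability vectors $p$ on $Y_0$. Whichever strategy is played, the signal consists of $k\ge2$ independent draws from $p$. The payoff vector is $\pi(p)$, and strategy $n$ is strictly dominated.

For $0<s\le1$, we call such a problem *$s$-smooth* if $\pi$ is Hölder continuous with exponent $s$. For $1<s\le2$, we require that $\pi$ be differentiable and that its derivative be Hölder continuous with exponent $s-1$.

A decision maker who simply plays a best strategy for the empirical distribution has an expected loss of order at most $t^{-\min\{s,1\}/2}$, uniformly in $p$.

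THEOREM 5: *Let $0<s\le2$ and $k\ge2$.*

*(i) For every $s$-smooth problem and every interior initial state, there are an absolutely expedient rule and a constant $C$ such that*
$$\sup_pE_p\,\ell_p(\sigma_t)\le C\Big(\frac{\log t}{t}\Big)^{s/4}\quad\text{for all }t\ge2 .$$

*(ii) There is an $s$-smooth problem with three strategies in which no weakly absolutely expedient rule, from any initial state, achieves $\sup_pE_p\,\ell_p(\sigma_t)=O(t^{-\alpha})$ with $\alpha>s/4$.*

The proof is in the Appendix. For every $s<2$, absolute expediency thus has a polynomial cost in the worst case. With Lipschitz payoffs, the time needed to reach a loss of $\varepsilon$ rises from about $\varepsilon^{-2}$ to about $\varepsilon^{-4}$.

The source of the exponent is approximate confounding. The average of the signal distributions of two environments that lie at distance $\beta$ on either side of $p$ differs from the signal distribution at $p$ by order $\beta^2$. About $\beta^{-4}$ periods are needed to exploit this difference, while payoffs of order $\beta^s$ may be at stake.

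## 8. RELATED LITERATURE

Absolute expediency is due to Lakshmivarahan and Thathachar (1973). Börgers, Morales, and Sarin (2004) derived the form of absolutely expedient rules when own payoffs are observed, and Oyarzun (2014) completed their characterization. Schlag (1998) and Oyarzun and Sarin (2013) study related improvement properties. The long-run behavior of rules of Cross' type is analyzed by Lamberton, Pagès, and Tarrès (2004), Oyarzun and Ruf (2014), Denisov and Walton (2020), and Zimmert and Marinov (2024). In all this work payoffs are observed, and the possibility of convergence in that case is not a contribution of the present paper. I know of no earlier characterization of the information that absolutely expedient learning requires.

Lemma 1 is a separation argument of the kind that Wald (1950) used to relate undominated rules to Bayes rules. The term "confounding" is borrowed from the literature on incomplete Bayesian learning, in particular McLennan (1984) and Smith and Sørensen (2000). There, learning stops because observations cease to be informative. Closer to Definition 5 are the stationary beliefs of Kartik, Lee, Liu, and Rappoport (2024), at which no signal changes the optimal action. Our beliefs preserve the ranking of all mixed strategies, and they can block an expedient learner in problems that a Bayesian who accumulates observations would solve.

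Steps 1 and 2 in the proof of Theorem 3 adapt the global observability argument from the theory of partial monitoring. See Piccolboni and Schindelhauer (2001) and Bartók, Foster, Pál, Rakhlin, and Szepesvári (2014). That literature bounds cumulative regret and does not require improvement in each period.

The two conditions in Proposition 1 are those of Crémer and McLean (1988), and the hypothesis of Lemma 2 is a version of the condition of McAfee and Reny (1992). The bond of Section 6 resembles their side bets, which are fair for the true type and unfavorable for all others. The use of two observations to estimate quadratic functions of a distribution is standard; Casalaina-Martin, Frongillo, Morgan, and Waggoner (2017) apply it to elicitation. Example 1 is related to Lehmann's (1952) finding that some multiparameter hypotheses have no nontrivial unbiased test, and to Minsky and Papert's (1969) result on intersections of half-spaces.

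Pestov (2022) and Bousquet, Daniely, Kaplan, Mansour, Moran, and Stemmer (2022) construct consistent classification rules whose expected error never increases with the sample size. Their expectations are taken ex ante, and losses are observed. Bousquet et al. worsen their classifier on purpose, in order to have something with which to pay for later mistakes. The dominated strategy is used here in a similar way.

## APPENDIX

LEMMA 3: *Let $D$ be a safe adjustment with $\|D(i,y)\|\le M$ for all $(i,y)$. Let $\eta>0$, let $\min\sigma\ge5\eta$, and let $N\ge M/\eta^2$. Starting from $\sigma$, add $D(i,y)/(N\sigma_{t,i})$ to the state in each of $N$ periods, but stop doing so if $\min\sigma_t$ falls below $3\eta$. Allow further changes of the state in $H$, before or during these periods, whose norms sum to at most $\eta$.*

*Then $\min\sigma_t\ge\eta$ throughout. In every environment $\theta$ with $\min(\sigma+m_\theta(D))\ge5\eta$, the final state is within $2\eta$ of $\sigma+m_\theta(D)$ with probability at least $1-nM^2/(N\eta^4)$.*

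Each step has conditional mean $m_{\theta'}(D)/N$ in every environment $\theta'$. So, without the further changes, this procedure is weakly absolutely expedient.

PROOF: A step is taken only if $\min\sigma_t\ge3\eta$, and its norm is at most $M/(3\eta N)\le\eta$. This proves the first claim.

The sum of the deviations of the steps from their conditional means is a martingale. Each of its coordinates has variance at most $M^2/(N\eta^2)$. By Kolmogorov's inequality, its norm never exceeds $\eta$, except with probability at most $nM^2/(N\eta^4)$.

Outside this exceptional event, the state after $l$ steps is within $2\eta$ of $\sigma+(l/N)m_\theta(D)$. All coordinates of this vector are at least $5\eta$. So the procedure does not stop early, and the second claim follows. *Q.E.D.*

PROOF OF SUFFICIENCY IN THEOREM 2: Suppose that no environment is confounded, and fix an interior initial state.

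*Step 1: A strictly improving adjustment.* By (2) and (3), for every nontrivial $\theta$ there is a safe adjustment $D$ with $\pi_\theta\cdot m_\theta(D)>0$. For a given $D$, this inequality defines an open subset of $\Theta$. Since $\Theta$ is separable, countably many such adjustments $D_1,D_2,\dots$ cover all nontrivial environments. Scale them to be bounded by 1, and put $D^*=\sum_l2^{-l}D_l$. Then $D^*$ is safe, it is bounded by 1, and $\pi_\theta\cdot m_\theta(D^*)>0$ for every nontrivial $\theta$.

*Step 2: Finite menus.* Let $\Theta_1\subset\Theta_2\subset\cdots$ be compact sets with union $\Theta$. Let $v_1,v_2,\dots$ be a sequence that has every point of $\mathbb R^n$ as a limit point.

The rule proceeds in stages $j=1,2,\dots$. At the start of stage $j$, the state satisfies $\min\sigma\ge\rho_j$ after every history, for some number $\rho_j>0$. We take $\rho_1$ to be the smallest initial probability.

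Consider the compact set of pairs $(\sigma,\theta)$ with $\min\sigma\ge\rho_j$ and $\theta\in\Theta_j$. By (2) and (3), for each pair there is a safe $D$ such that $\sigma+m_\theta(D)$ is interior and has loss below $1/j$. By continuity, the same $D$ works on a neighborhood of the pair, with a positive lower bound on all coordinates. So there are a finite menu $\mathcal D_j$ of safe adjustments and a number $0<\eta_j\le\min\{\rho_j/5,1/j\}$ such that, for every pair, some $D\in\mathcal D_j$ satisfies
$$\min(\sigma+m_\theta(D))\ge7\eta_j\quad\text{and}\quad\ell_\theta(\sigma+m_\theta(D))<1/j.\tag{6}$$

*Step 3: The rule.* Let $\sigma$ be the state at the start of stage $j$. The stage has two phases, each of $N_j$ periods. In every period of both phases, the rule adds
$$\frac{\eta_j^2}{2N_j}\cdot\frac{D^*(i,y)}{\sigma_{t,i}}\tag{7}$$
to the state.

In the first phase it makes no other change. For each $D\in\mathcal D_j$, it records the average $\hat m(D)$ of the terms $D(i,y)/\sigma_{t,i}$ over this phase.

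Among the $D\in\mathcal D_j$ with $\min(\sigma+\hat m(D))\ge6\eta_j$, it then selects the first that maximizes $v_j\cdot\hat m(D)$. If there is none, it selects $D=0$. In the second phase it applies the selected adjustment as in Lemma 3, with $\eta=\eta_j$.

As long as $\min\sigma_t\ge\eta_j$, the norms of the terms (7) sum to at most $\eta_j$. So, for large $N_j$, Lemma 3 shows inductively that this bound on the state is maintained, and we can set $\rho_{j+1}=\eta_j$. The rule is absolutely expedient: after every history, the expected change of the state is a positive multiple of the drift of $D^*$, plus a nonnegative multiple of the drift of a safe adjustment.

The terms that are averaged in $\hat m(D)$ are bounded and have conditional mean $m_\theta(D)$. By Chebyshev's inequality, we can choose $N_j$ so large that, in every environment, all estimates are within $\eta_j$ of the true drifts with probability at least $1-1/j$. We also choose it so large that the exceptional probability in Lemma 3 is at most $1/j$.

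*Step 4: Convergence.* Fix $\theta$, and let $j$ be so large that $\theta\in\Theta_j$. Suppose that the estimates are accurate. Then an adjustment satisfying (6) is eligible for selection. The selected adjustment $D$ therefore satisfies $\min(\sigma+m_\theta(D))\ge5\eta_j$ and
$$\ell_\theta(\sigma+m_\theta(D))\le1/j+2n\eta_j\|v_j\|+2\|v_j-\pi_\theta\| .$$
By Lemma 3, with overall probability at least $1-2/j$, the loss at the end of the stage exceeds the right-hand side by at most $2n\eta_j\|\pi_\theta\|$.

Along a subsequence on which $v_j\to\pi_\theta$, the expected loss therefore tends to zero. The loss is a nonnegative supermartingale, so it converges almost surely. By Fatou's lemma, its limit is zero. *Q.E.D.*

PROOF OF PART (i) OF THEOREM 5: We write $|\cdot|$ for the Euclidean norm on $\mathbb R^{Y_0}$, and $e_y$ for the unit vectors of this space. Inequalities between vectors hold coordinatewise. Constants may depend on the problem, but not on $p$ or on the period.

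*Step 1: The price of a move.* For a difference $d$ of two mixed strategies, put $F_d(p)=-\pi(p)\cdot d/g(p)$. A drift of $d+\psi\,(\nu-e_n)$ raises payoffs by $g(p)(\psi-F_d(p))$.

Since $g$ is bounded away from zero, the functions $F_d$ have the same smoothness as $\pi$, uniformly in $d$. Hence there is a constant $C_0$ such that, for all $d$, $\hat p$, and $p$,
$$F_d(p)\le F_d(\hat p)+\Lambda\cdot(p-\hat p)+C_0|p-\hat p|^s .$$
Here $\Lambda$ depends only on $d$ and $\hat p$, and $|\Lambda|\le C_0$. It is zero if $s\le1$.

Let $0<\beta\le1$, and let $y',y''$ be the first two draws of a period. Define
$$\hat\psi=\Lambda\cdot(e_{y'}-\hat p)+C_0\big[\beta^s+\beta^{s-2}(e_{y'}-\hat p)\cdot(e_{y''}-\hat p)\big].$$
Then $|\hat\psi|\le5C_0\beta^{s-2}$. The mean of $\hat\psi$ in environment $p$ is
$$\psi(p)=\Lambda\cdot(p-\hat p)+C_0\big[\beta^s+\beta^{s-2}|p-\hat p|^2\big].$$
We have $r^s\le\beta^s+\beta^{s-2}r^2$ for all $r\ge0$. Therefore,
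$$\pi(\hat p)\cdot d\ge0\quad\Longrightarrow\quad\psi(p)\ge F_d(p)\ \text{ for all }p.\tag{8}$$

*Step 2: The rule.* Stage $j$ consists of the $N=2^j$ periods $N,\dots,2N-1$. For a constant $A$ to be chosen below, put
$$\beta_j=(j/2^j)^{1/4},\qquad b_j=(A+5C_0+1)\beta_j^s,\qquad\delta_j=\sum_{l\ge j}b_l=O(\beta_j^s).$$
Choose $j_0\ge1$ such that the initial state is at least $2\delta_{j_0}(\nu+e_n)$. Before stage $j_0$, the rule adds a total of $\delta_{j_0}(\nu-e_n)$ to the state, in equal installments. We shall maintain the property that the state $\sigma$ at the start of stage $j\ge j_0$ satisfies $\sigma\ge\delta_j(\nu+e_n)$.

At the start of stage $j$, let $\hat p$ be the empirical distribution of all past draws, and let $a$ be best for $\pi(\hat p)$. Put
$$\tau=(1-2\delta_j)e_a+\delta_j(\nu+e_n),\qquad d=\tau-\sigma,\qquad\beta=\beta_j .$$
In every period of the stage, the rule adds $\beta^s(\nu-e_n)/N$ to the state. If $\pi(\hat p)\cdot d\ge0$, it also adds $[d+\hat\psi\,(\nu-e_n)]/N$. It discontinues this second term for the rest of the stage as soon as the sum $Z$ of the numbers $\hat\psi/N$ exceeds $A\beta^s$ in absolute value.

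We have $|\hat\psi|/N\le5C_0\beta^s$, so the accumulated coefficient of $\nu-e_n$ never exceeds $b_j$ in absolute value. All points between $\sigma$ and $\tau$ are at least $\delta_j(\nu+e_n)$. So the state remains a mixed strategy and remains at least $\delta_{j+1}(\nu+e_n)$.

By (8), the second term never lowers expected payoffs, and the first term always raises them. So the rule is absolutely expedient.

*Step 3: The loss.* Note that $\beta^2=\sqrt{j/N}$. By Hoeffding's inequality and its maximal version, there is a constant $C_1$ such that, with probability $1-O(1/N)$, the following hold. First, $|p-\hat p|\le C_1\beta^2$. Second, all partial sums of $(\hat\psi-\psi(p))/N$ in the stage are at most $C_1\beta^{s-2}\beta^2=C_1\beta^s$ in absolute value.

The first bound gives $|\psi(p)|\le C_2\beta^s$ for a constant $C_2$. Neither $C_1$ nor $C_2$ depends on $A$, so we may take $A=C_1+C_2$. On this event the move is never discontinued.

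If $\pi(\hat p)\cdot d\ge0$, the stage then ends within $b_j$ of $\tau$. Otherwise it ends within $b_j$ of $\sigma$, which is better than $\tau$ at $\hat p$. In both cases, the final loss at $\hat p$ is $O(\beta^s)$. The loss at $p$ differs from this by $O(\beta^{2\min\{s,1\}})$, which is also $O(\beta^s)$.

So the expected loss in period $2^{j+1}$ is $O(\beta_j^s)$, uniformly in $p$. The expected loss is nonincreasing in $t$, and the claim follows. *Q.E.D.*

PROOF OF PART (ii) OF THEOREM 5: Let $Y_0$ have four elements. Put $x=p_1-p_2$, $z=p_3-p_4$, and
$$\pi(p)=\big(|x|^s-|z|^s,\ 0,\ -2\big).$$
This problem is $s$-smooth. We use only the distributions of Example 1, namely $p=(\frac14+\frac x2,\frac14-\frac x2,\frac14+\frac z2,\frac14-\frac z2)$ with $|x|,|z|\le\frac14$, and we denote them by $(x,z)$.

Suppose that a weakly absolutely expedient rule has expected loss at most $C_3t^{-\alpha}$ in all environments and periods, where $\alpha>s/4$. Choose $\gamma$ with $1/4<\gamma<\alpha/s$.

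Fix the environment $(r,0)$, where $0<r\le\frac14$. Let $L_t\in[0,3]$ be the loss in this environment, and let $u_t=\sigma_{t,1}$. We write $E$ for expectations in this environment, and $E_t$ for expectations conditional on the history before period $t$. Put
$$G_t=E_t[L_t-L_{t+1}]\ge0,\qquad f_t=E_t[u_{t+1}-u_t],\qquad f_t^+=\max\{f_t,0\}.$$
Below, $C$ denotes constants that do not depend on $r$ or $t$.

*Step 1: One period.* Let $0<\beta\le\frac14$. The environments $(r,\beta)$ and $(r,-\beta)$ have the same payoff vector. It is obtained from that of $(r,0)$ by subtracting $\beta^se_1$. So, in both of them, the variable
$$L_t-L_{t+1}-\beta^s(u_{t+1}-u_t)$$
has a nonnegative conditional mean.

Consider the average of their two likelihood ratios against $(r,0)$, for one period's signal. It is an even polynomial in $\beta$ with constant term 1, and it does not depend on $r$. So it differs from 1 by at most $C\beta^2$. Averaging the two inequalities and rearranging gives
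$$f_t^+\le\beta^{-s}G_t+C\beta^{2-s}E_t|L_{t+1}-L_t|+C\beta^2E_t|u_{t+1}-u_t-f_t| .\tag{9}$$

*Step 2: The total size of the fluctuations.* All sums below run over $N\le t<2N$. Let $\delta=C_3N^{-\alpha}$, with $N$ so large that $\delta\le3$, and let $F=\sum Ef_t^+$. Clearly, $\sum EG_t\le\delta$.

The function $\Phi(l)=l\log(3e/l)$ is increasing and concave on $[0,3]$, and $\Phi''(l)=-1/l$. Hence, for $l>0$,
$$\Phi(l')\le\Phi(l)+\Phi'(l)(l'-l)-\frac{(l'-l)^2}{2(l+l')} .$$
Now $L_t$ is a nonnegative supermartingale, which stays at zero once it is there. Reading $0/0$ as 0, we obtain
$$\sum E\,\frac{(L_{t+1}-L_t)^2}{L_t+L_{t+1}}\le2E\,\Phi(L_N)\le2\Phi(\delta).$$
Also, $\sum E[L_t+L_{t+1}]\le2N\delta$. By the Cauchy–Schwarz inequality,
$$\sum E|L_{t+1}-L_t|\le2\delta\sqrt{N\log(3e/\delta)} .\tag{10}$$

Next, we have
$$E_t(1-u_{t+1})^2\ge E_t(u_{t+1}-u_t-f_t)^2+(1-u_t)^2-2f_t^+ .$$
Summing gives $\sum E(u_{t+1}-u_t-f_t)^2\le1+2F$. Therefore,
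$$\sum E|u_{t+1}-u_t-f_t|\le\sqrt N\,(1+F).\tag{11}$$

*Step 3: The contradiction.* Sum (9) with $\beta=N^{-\gamma}$, and use (10) and (11). For large $N$,
$$F\le CN^{\gamma s-\alpha}\big(1+N^{1/2-2\gamma}\sqrt{\log N}\big)+CN^{1/2-2\gamma}(1+F).$$
Both $\gamma s-\alpha$ and $1/2-2\gamma$ are negative, and $F$ is finite. So $F\le C(N^{\gamma s-\alpha}+N^{1/2-2\gamma})$ for large $N$, uniformly in $r$.

This bound is summable over $N=2^j$. Hence there is a period $t_0$, independent of $r$, such that $Eu_t\le Eu_{t_0}+\frac14$ for all $t\ge t_0$. Strategy 1 is the only best strategy in $(r,0)$, so $Eu_t\to1$. We conclude that
$$E_{(r,0)}u_{t_0}\ge\tfrac34\quad\text{for all }r\in(0,\tfrac14].$$

Now apply the same argument to $(0,r)$, using the environments $(\pm\beta,r)$, and using $1-u_t$ in place of $u_t$. With the same $t_0$, it gives $E_{(0,r)}u_{t_0}\le\frac14$ for all such $r$. But $E_{(x,z)}u_{t_0}$ is a polynomial in $(x,z)$. Letting $r\to0$ gives a contradiction. *Q.E.D.*
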